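\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\sfat}{sfat}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Past}{Past}
\DeclareMathOperator{\Key}{Key}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\relu}{ReLU}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Regp}{\Reg^{\mathrm{prop}}}

\title{The Limits of Chaining in Nonparametric Online Learning:\\ From Contraction to the Price of Properness}
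\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the geometry of a real-valued class can predict its minimax regret over $T$ rounds of online regression. There are two main contributions.
\begin{itemize}
\item Rakhlin, Sridharan and Tewari asked whether the Ledoux--Talagrand contraction principle holds, without logarithmic factors, for sequential Rademacher complexity. It does not, and the optimal factor is $\Theta(\log T)$. The factor drops to $(\log T)^{1/2+o(1)}$ for convex contractions and to $O(1)$ for smooth ones.
\item It follows that online learning has no majorizing measure theorem. An increasing relabeling of values that distorts distances by at most $2$ can change the minimax regret by a factor $\Omega(\log T)$. So shattering dimensions, covering numbers and chaining functionals cannot determine the regret to within $o(\log T)$, and the sequential fat-shattering dimension attains this limit. We also show that proper learning is unboundedly worse than improper learning in agnostic regression with the absolute loss. The worst-case ratio is $(\log T)^{1/2+o(1)}$.
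\end{itemize}
The lower bound masks each scale of a class with a list-decodable encoding of the future of the coarser scales. The upper bounds rest on a localized maximal inequality, which lets us chain affine functions in place of points.
\end{abstract}

\tableofcontents

\section{Introduction}

A basic aim of learning theory is to read the optimal rate of a problem off the geometry of its hypothesis class. For Rademacher and Gaussian averages over a fixed sample this can be done up to universal constants, by the majorizing measure theorem \cite{Tal87} and its Bernoulli counterpart \cite{BL14}. A simple sign that these averages are geometric is the contraction principle \cite{LT91}: shrinking all distances cannot increase them.

In online learning the same aim has been met in two cases. For binary classes the minimax regret is $\Theta(\sqrt{dT})$, where $d\le T$ is the Littlestone dimension \cite{BPS09,ABD21}. For realizable regression, Daskalakis and Golowich \cite{DG22} bounded the cumulative loss by an integral of the sequential fat-shattering dimension, and asked for a quantity that is accurate for every individual class. Attias et al.\ \cite{AHK23} found one, defined by shattered trees with variable gaps.

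The general case, agnostic regression, has remained open. Its minimax regret is equivalent to the sequential Rademacher complexity \cite{RST15a,RST15b}, but the known geometric estimates of that quantity lose logarithmic factors for general classes. Even the contraction principle was proved only with a factor $\log^{3/2}T$, and Rakhlin, Sridharan and Tewari asked whether this factor can be removed. We show that exactly one logarithm is unavoidable, in both problems.

\subsection{Model and overview of results}

Let $\F\subset[-1,1]^\X$. In each round $t\le T$ the learner picks a possibly random function $f_t:\X\to[-1,1]$. The adversary, who sees the earlier rounds, picks $(x_t,y_t)\in\X\times[-1,1]$. We write $\Reg_T(\F)$ for the minimax value of
\[
\E\Big[\sum_{t=1}^T|f_t(x_t)-y_t|-\inf_{f\in\F}\sum_{t=1}^T|f(x_t)-y_t|\Big].
\]
We write $\Regp_T(\F)$ for the minimax value over \emph{proper} learners, which must pick $f_t\in\F$. This is the model of \cite{DG22}, with the range rescaled. Up to a universal constant, $\Reg_T(\F)$ equals the sequential Rademacher complexity $\Rad_T(\F)$ (Definition~\ref{def:rad}). Our question is the following.
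\begin{equation}\tag{$\star$}\label{eq:q}
\parbox{0.85\textwidth}{\centering\emph{Is there a dimension, entropy or chaining functional that determines $\Reg_T(\F)$ up to constants for every class $\F$? If not, how close can one get?}}
\end{equation}

\paragraph{The optimal contraction inequality.}
For $\phi:\R\to\R$ let $\phi\circ\F=\{\phi\circ f:f\in\F\}$, and put
\[
\kappa_T(\phi)=\sup_{\F}\frac{\Rad_T(\phi\circ\F)}{\Rad_T(\F)}.
\]
The supremum is over all $[-1,1]$-valued classes with at least two members.

\begin{theorem}[Summary of Proposition~\ref{prop:neuron} and Theorems~\ref{thm:lower}, \ref{thm:integral}, \ref{thm:upper}]\label{thm:main}
Let $\phi$ be $1$-Lipschitz.
\begin{enumerate}[label=(\roman*)]
\item We have $\kappa_T(\phi)=O(\log T)$. There is a fixed increasing function $\phi_\star$, with all slopes in $[1/2,1]$, for which $\kappa_T(\phi_\star)=\Omega(\log T)$.
\item If $\phi$ is convex, then $\kappa_T(\phi)=O(\sqrt{\log T\log\log T})$. For $|z|$ and for $\relu(z)=\max\{z,0\}$ we have $\kappa_T(\phi)=\Omega(\sqrt{\log T})$.
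\item If $\phi'$ is $\beta$-Lipschitz, then $\kappa_T(\phi)=O(1+\beta)$.
\end{enumerate}
\end{theorem}

The lower bound in (i) is our main result. The one in (ii) already holds for a single ReLU neuron on the Euclidean ball. In high dimension that class has regret $\Omega(\sqrt{T\log T})$, although its classical Rademacher complexity is at most $\sqrt T$.

\paragraph{Application: no majorizing measure theorem.}
Call a complexity measure $\Gamma$ \emph{geometric} if $\Gamma(\phi\circ\F)=O(\Gamma(\F))$ whenever $\phi(0)=0$ and all slopes of $\phi$ lie in $[1/2,1]$. Such a map preserves the order of values, and preserves their distances up to a factor of $2$. The usual measures built from shattered trees, sequential covers, fractional covers and sequential majorizing measures are all geometric (Section~\ref{sec:apps}). So is
\[
S_T(\F)=\sup_{\delta>0}\ \delta\sqrt{T\min\{T,\sfat_\delta(\F)\}},
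\]
where $\sfat_\delta$ is the sequential fat-shattering dimension. The next theorem answers \eqref{eq:q}.

\begin{theorem}[Informal version of Theorem~\ref{thm:barrier}]
No geometric complexity measure approximates $\Reg_T$ within a factor $o(\log T)$ on all finite classes. The measure $S_T$ approximates it within $O(\log T)$ on all classes.
\end{theorem}

\paragraph{Application: the price of properness.}
The main result of \cite{DG22} is that properness costs at most polylogarithmic factors in the realizable setting. In the agnostic setting it costs only a constant factor for binary classes and for convex classes. For general classes this fails.

\begin{theorem}[Informal version of Theorem~\ref{thm:proper}]
The supremum over $\F$ of $\Regp_T(\F)/\Reg_T(\F)$ is $\Omega(\sqrt{\log T})$ and $O(\sqrt{\log T\log\log T})$.
\end{theorem}

We leave open the factor $\sqrt{\log\log T}$, here and in Theorem~\ref{thm:main}(ii). The class that proves our main lower bound depends on $T$. We make no claims about running time.

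\subsection{Related work}

\paragraph{Sequential complexities.}
Rakhlin, Sridharan and Tewari \cite{RST15a,RST15b} introduced sequential Rademacher complexity, covers and fat-shattering dimension, and related them up to logarithmic factors. The closest work to ours is that of Block, Dagan and Rakhlin \cite{BDR21}. Building on the fractional covers of \cite{ABD21}, they bounded $\Rad_T$ by sequential majorizing measures. Under growth assumptions on $\sfat_\delta(\F)$, they also obtained a contraction inequality without logarithms and a sequential form of the Rudelson--Vershynin integral \cite{RV06}. Our results show that their majorizing measure bound cannot be reversed, and that contraction does need an assumption. The integral bound needs none (Theorem~\ref{thm:integral}). That theorem, which gives the upper bound in Theorem~\ref{thm:main}(i), is a refinement of their method.

\paragraph{Realizable and proper learning.}
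Chase and Mehalel \cite{CM26} recently sharpened the proper mistake bound of \cite{DG22} for binary classes to $O(d\log T)$. Doron-Arad, Mehalel and Mossel \cite{DMM26} study realizable regression through entropy integrals, with applications to ReLU networks. Our obstruction does not arise in realizable regression, where the characterization of \cite{AHK23} is geometric.

\paragraph{Martingale type and localization.}
Martingale type and cotype \cite{Pis75} describe regret in terms of the linear structure of a class, and lead to near-optimal regularizers \cite{SST11}. They are not geometric in our sense; see Corollary~\ref{cor:avg}. Daskalakis and Golowich \cite{DG22} call for a theory of localization in online learning, and Lemma~\ref{lem:local} is a tool of that kind. Its proof combines offset complexities \cite{RS14} with the idea of deriving martingale inequalities from regret bounds \cite{RS17}.

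\section{Preliminaries}

\paragraph{Notation.}
We assume $T\ge16$, write $[n]=\{1,\dots,n\}$, and use natural logarithms. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. The variables $\ep_1,\ep_2,\dots$ are independent uniform signs. We use Khintchine's inequality in the form
\begin{equation}\label{eq:khin}
\E|\ep_1+\dots+\ep_N|\ge\sqrt{N/2}.
\end{equation}
A \emph{class} is a nonempty, uniformly bounded set of real functions.

\subsection{Sequential complexities}

A sequence $(x_t)$ is \emph{predictable}, or a \emph{tree}, if each $x_t$ is a function of $\ep_{1:t-1}$.

\begin{definition}[Sequential Rademacher complexity]\label{def:rad}
We put $\Rad_T(\F)=\sup\E\sup_{f\in\F}\sum_{t=1}^T\ep_tf(x_t)$, where the outer supremum is over $\X$-valued trees.
\end{definition}

The value is unchanged if the tree may use auxiliary randomness independent of $\ep$. By Jensen's inequality, stopping a tree early cannot increase its value. Negating $\F$, or adding a fixed function to all its members, leaves $\Rad_T$ unchanged. Also $\Rad_T((\phi+\psi)\circ\F)\le\Rad_T(\phi\circ\F)+\Rad_T(\psi\circ\F)$.

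\begin{definition}[Sequential fat-shattering dimension]
The dimension $\sfat_\delta(\F)$ is the supremum of all $d$ for which there are an $\X$-valued tree $(x_t)$ and a real-valued tree $(s_t)$ with the following property. For each $\ep\in\{\pm1\}^d$, some $f\in\F$ has $\ep_t(f(x_t)-s_t)\ge\delta/2$ for all $t\le d$. We put $\sfat_\delta(\emptyset)=-1$.
\end{definition}

When $\F$ is clear we abbreviate
\[
R=\Rad_T(\F),\qquad \rho=R/\sqrt T,\qquad \Delta=\sup_{f,g\in\F}\ \sup_{x\in\X}|f(x)-g(x)|.
\]
The next three statements are proved in Appendix~\ref{sec:misc}. The first is due to \cite{RST15a,RST15b}.

\begin{lemma}\label{lem:sfat}
We have $S_T(\F)\le4R$. In particular $\Delta\le4\rho$, and $\sfat_\delta(\F)\le16\rho^2/\delta^2$ whenever $\delta>4R/T$.
\end{lemma}

\begin{lemma}\label{lem:linear}
For each $\lambda>0$ there is a deterministic rule that maps the history $(x_s,g_s)_{s<t}$ to a finitely supported distribution $\mu_t$ on $\F$, with the following property. Put $\hat y_t=\E_{f\sim\mu_t}f(x_t)$. Then for every sequence of pairs $(x_t,g_t)\in\X\times\R$,
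\[
\sup_{f\in\F}\sum_{t=1}^Tg_t(f(x_t)-\hat y_t)\le\lambda\sum_{t=1}^Tg_t^2+\frac{24\rho^2}{\lambda}.
\]
\end{lemma}

\begin{corollary}\label{cor:regret}
Let $\F\subset[-1,1]^\X$ and $\F_{\rm abs}=\{(x,y)\mapsto|f(x)-y|:f\in\F\}$. Then $R\le\Reg_T(\F)\le10R$ and $\Regp_T(\F)\le10\,\Rad_T(\F_{\rm abs})$.
\end{corollary}

\section{Overview of techniques}

\subsection{Why adaptivity breaks contraction}

Think of a tree as an adversary who gradually narrows down a hypothesis so that it correlates with the signs. Suppose $f(x)\in\{0,\pm\alpha\}$. To profit from $|f(x)|$, the adversary only has to decide whether $f(x)$ vanishes. To profit from $f(x)$, it must also constrain the sign of $f(x)$. That sign can carry the freedom it was going to use later, at a coarser scale.

Section~\ref{sec:neuron} turns this into a game with $m\asymp\log T$ consecutive phases, one per scale. Each phase has $T/m$ rounds, so the total gain is of order $m\sqrt{T/m}=\sqrt{mT}$.

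\subsection{Playing all scales at once}

To gain $m\sqrt T$, every round must serve every scale. We split time into dyadic blocks and give each block its own bits. Shorter blocks carry more bits and have smaller amplitude. The value $f(x)$ is a number in base $4$ with one digit in $\{0,\pm1\}$ for each block length. A single Lipschitz function erases the signs of all digits, and then all scales can be exploited together.

The hard part is to keep the complexity of the signed class at $O(\sqrt T)$. We take the signs in a short block $I$ to be a codeword that encodes the bits of longer blocks $B$ in the near future. If the adversary profits on $I$, list decoding leaves only a few candidates for $B$ before $B$ begins. Then $B$ is worthless. The profitable blocks therefore form a sparse family in the sense of dyadic harmonic analysis \cite{LN19}, and a maximal inequality bounds their total contribution.

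\subsection{Chaining affine functions}

Ordinary chaining approximates $\phi(f(x_t))$ by numbers $\phi(v^k_t)$, where $v^k$ tracks $f$ at the $k$-th scale. Each of $O(\log T)$ scales then costs $O(R)$. To do better, we approximate $\phi$ by a tangent line at $v^k_t$ and evaluate that line at $f(x_t)$. The linear part is handled by an optimal learner for $\F$, and only the change of tangent is charged to the entropy. If $\phi$ is smooth, these changes decay geometrically. If $\phi(z)=|z|$, a typical round sees a change at only $O(1)$ scales.

\section{A lower bound for a single neuron}\label{sec:neu ron}\label{sec:neuron}

We begin with a short example. Let $\mathcal L_d$ be the class of functions $x\mapsto\langle w,x\rangle$ with $\|w\|_2\le1$, on the unit sphere of $\R^d$.

\begin{proposition}\label{prop:neuron}
Let $d\ge2$ and $m=\lfloor\log_2\min\{d,\sqrt T\}\rfloor$. Then $\Rad_T(\mathcal L_d)\le\sqrt T$, while
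\[
2\,\Rad_T(\relu\circ\mathcal L_d)\ge\Rad_T(|\mathcal L_d|)\ge\sqrt{mT/48}.
\]
\end{proposition}

\begin{proof}
The upper bound is $\E\|\sum_t\ep_tx_t\|_2\le\sqrt T$. The first inequality in the display follows from $|z|=\relu(z)+\relu(-z)$ and the symmetry of $\mathcal L_d$.

For the second, put $n_j=2^{m-j}$ and let $V_1$ be a subspace of dimension $2^m$. Phase $j\in[m]$ starts with a subspace $V_j$ of dimension $2n_j$. Draw a uniformly random orthonormal basis of $V_j$. Present each basis vector for
\[
N_j=\lfloor T/(2mn_j)\rfloor\ge T/(4mn_j)
\]
rounds, and record the sum of the signs it receives. Group the basis into $n_j$ consecutive pairs. From each pair keep the vector with the larger sum, taking the first in a tie. Let $V_{j+1}$ be the span of the kept vectors. At the end, draw a uniform unit vector $w\in V_{m+1}$.

The positions of the kept vectors depend only on $\ep$. So, given $\ep$ and the first $j$ bases, rotational invariance makes $w$ uniform on the sphere of $V_{j+1}$. A discarded vector of phase $j$ is orthogonal to $w$. For a kept vector $e$, the variable $\langle w,e\rangle$ has conditional second moment $1/n_j$ and fourth moment at most $3/n_j^2$. By H\"older's inequality its conditional absolute mean is at least $1/\sqrt{3n_j}$, and this mean depends only on $n_j$.

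The larger of two independent sums of $N_j$ signs has mean at least $\sqrt{N_j}/2$, by \eqref{eq:khin}. Phase $j$ therefore contributes at least $\sqrt{n_jN_j/12}\ge\sqrt{T/(48m)}$ to $\E\sum_t\ep_t|\langle w,x_t\rangle|$. Sum over the $m$ phases.
\end{proof}

\section{An optimal lower bound for contraction}\label{sec:lower}

On finite sums $\sum_{i\ge1}\xi_i4^{-i}$ with digits $\xi_i\in\{-1,0,1\}$, define
\[
\phi_0\Big(\sum_i\xi_i4^{-i}\Big)=\sum_i|\xi_i|4^{-i}.
\]
Suppose two digit strings first differ at position $i$. Then their sums differ by at least $4^{-i}/3$, and their images by at most $(4/3)4^{-i}$. So $\phi_0$ is well defined and $4$-Lipschitz. Extend it to a $4$-Lipschitz function on $\R$ and set
\[
\phi_\star(z)=\tfrac34z+\tfrac1{16}\phi_0(z).
\]
Then $\phi_\star(0)=0$, and all difference quotients of $\phi_\star$ lie in $[1/2,1]$.

\begin{theorem}\label{thm:lower}
For every sufficiently large $T$ there are a finite set $\X$ and a finite class $\F\subset[-1,1]^\X$ with
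\[
\Rad_T(\F)\lesssim\sqrt T,\qquad
\Rad_T(\phi_\star\circ\F)\gtrsim\sqrt T\log T,\qquad
\Regp_T(\F)\gtrsim\sqrt{T\log T}.
\]
\end{theorem}

Throughout this section $T$ is sufficiently large.

\subsection{Blocks and codes}

Let $n_0$ be the least power of $16$ that is at least $\log T$. Set
\[
m=\lfloor\tfrac18\log_2T\rfloor,\qquad n_k=8^kn_0,\qquad \alpha_k=4^{-k}/\sqrt{n_0}\qquad(k\in[m]).
\]
The $\alpha_k$ are distinct negative powers of $4$, and $m2^mn_m\le T/2$.

A \emph{block of level $k$} is a dyadic interval $I=[a,a+2^{-k})\subset[0,1)$. We write $k(I)=k$, $n_I=n_k$ and $\alpha_I=\alpha_k$, so that
\begin{equation}\label{eq:norm}
\alpha_I^2n_I=|I|.
\end{equation}
Each block $I$ carries $n_I$ bits. An \emph{assignment} $b$ consists of a string $b_I\in\{0,1\}^{n_I}$ for every block $I$.

\begin{definition}[Past, key and shadow]
For a block $I$ with left endpoint $a$, put $r(I)=a-|I|$ and
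\begin{align*}
\Past(I)&=\{J:J\subset[0,a)\},\\
\Key(I)&=\{J\notin\Past(I):|J|\ge|I|,\ r(J)\le r(I)\},
\end{align*}
where $J$ ranges over blocks. The \emph{shadow} of $I$ is the dyadic interval $E_I=[r(I),r(I)+|I|/2)\subset[-1,1)$. We write $I\prec B$ if $|I|<|B|$ and $E_I\subset E_B$. For assignments, we write $b\sim_Ip$ if $b$ and $p$ agree on $\Past(I)$.
\end{definition}

\begin{lemma}\label{lem:blocks}
We have $I\in\Key(I)$, and $\Key(I)$ carries at most $3n_I$ bits. If $I\prec B$, then:
\begin{enumerate}[label=(\alph*)]
\item $\Past(I)\cup\{I\}\subset\Past(B)$;
\item $\Key(B)\subset\Key(I)$;
\item $\Key(I)\setminus\Past(B)$ carries at most $19n_B$ bits.
\end{enumerate}
\end{lemma}

\begin{proof}
That $I\in\Key(I)$ is immediate. The endpoints of a block $J$ are $r(J)+|J|$ and $r(J)+2|J|$. So any $J\in\Key(I)$ has $r(I)-2|J|<r(J)\le r(I)$. Since $r(J)$ is a multiple of $|J|$, there are at most two such blocks on each level. Together they carry at most $2n_I\sum_{i\ge0}8^{-i}=\frac{16}7n_I$ bits.

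Now let $I\prec B$, so that $r(B)\le r(I)<r(B)+|B|/2$. Both sides of the strict inequality are multiples of $|I|$. Hence
\[
r(I)+2|I|\le r(B)+|B|/2+|I|\le r(B)+|B|.
\]
This says that $I$ ends before $B$ begins, which is (a). Part (b) follows from (a), $|B|>|I|$ and $r(B)\le r(I)$.

For (c), let $J\in\Key(I)\setminus\Past(B)$. Then $r(J)+2|J|>r(B)+|B|$ and $r(J)<r(B)+|B|/2$. Thus $|J|>|B|/4$, and so $n_J\le8n_B$. With at most two blocks on each level, these blocks carry at most $\frac{16}7\cdot8n_B\le19n_B$ bits.
\end{proof}

Next we choose the codes. We need them to remain list-decodable however the past of $B$ has been fixed.

\begin{lemma}\label{lem:code}
For each block $I$ there is a map $b\mapsto\sigma_I(b)\in\{\pm1\}^{n_I}$, depending only on the bits in $\Key(I)$, with the following property. Let $I\prec B$ and $L=n_I/n_B$. If $b^1,\dots,b^L$ agree on $\Past(B)$ and have distinct restrictions to $\Key(I)$, then
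\[
\Big\|\frac1L\sum_{l=1}^L\sigma_I(b^l)\Big\|_2\le9\sqrt{n_B}.
\]
\end{lemma}

\begin{proof}
Choose an independent uniform codeword for each setting of the bits in $\Key(I)$. Fix $B$ and $b^1,\dots,b^L$, and put $Z_i=L^{-1/2}\sum_l\sigma_I(b^l)_i$. These variables are independent. With $g$ a standard Gaussian,
\[
\E e^{Z_i^2/4}=\E e^{gZ_i/\sqrt2}\le\E e^{g^2/4}=\sqrt2.
\]
The claimed bound fails exactly when $\sum_iZ_i^2>81n_I$. This has probability at most $(\sqrt2\,e^{-81/4})^{n_I}$.

There is at most one choice of $B$ on each coarser level, so fewer than $2^{n_I}$ in all. By Lemma~\ref{lem:blocks}, there are at most $2^{3n_I}\cdot2^{19n_BL}=2^{22n_I}$ choices for the restrictions of $b^1,\dots,b^L$ to $\Key(I)$. Since $2^{23.5}e^{-81/4}<1$, a union bound finishes the proof.
\end{proof}

\subsection{Defining the class}

Define a vector $h_I(b)$, indexed by $[n_I]\times\{0,1\}$, by
\[
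h_I(b)(i,v)=\sigma_I(b)_i\cdot\one[b_{I,i}=v].
\]
It depends only on the bits in $\Key(I)$.

A point $x\in\X$ consists of:
\begin{itemize}
\item a position $u\in2^{-m}\mathbb Z\cap[0,1)$ and an assignment $p$;
\item for each $k\in[m]$, a switch $\omega_k\in\{0,1\}$ and a coordinate $j_k\in[n_k]\times\{0,1\}$.
\end{itemize}
Let $I_k$ be the block of level $k$ containing $u$. For each assignment $b$, the class $\F$ contains the function
\[
f_b(x)=\sum_{k=1}^m\alpha_k\omega_k\xi_k,\qquad
\xi_k=\begin{cases}h_{I_k}(b)(j_k)&\text{if }b\sim_{I_k}p,\\ 1&\text{otherwise.}\end{cases}
\]
Note that $|f_b|\le1/3$ and $\phi_0(f_b(x))=\sum_k\alpha_k\omega_k|\xi_k|$.

\begin{lemma}\label{lem:sweep}
We have $\Rad_T(\phi_0\circ\F)\ge m\sqrt{T/32}$ and $\Regp_T(\F)\ge\sqrt{mT/32}$.
\end{lemma}

\begin{proof}
Both bounds use the following sweep, with a parameter $\nu\in\{1,m\}$. Visit the $2^m$ positions from left to right, spending $\lfloor T/2^m\rfloor$ rounds at each. In round $t$, switch level $k$ on if $t\equiv k\pmod\nu$. In any leftover rounds, switch all levels off.

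In the rounds of block $I$ in which its level is on, let the index $i$ of the coordinate $(i,v)$ cycle through $[n_I]$. The number of rounds given to the pair $(I,i)$ is then
\[
N_{I,i}\ge\Big\lfloor\frac{T|I|}{2\nu n_I}\Big\rfloor\ge\frac{T|I|}{4\nu n_I}.
\]
By \eqref{eq:norm},
\begin{equation}\label{eq:gain}
\sum_{I,i}\alpha_I\sqrt{N_{I,i}/8}\ge\sum_I|I|\sqrt{\frac T{32\nu}}=m\sqrt{\frac T{32\nu}}.
\end{equation}
We will fix $b_I$ when the sweep leaves $I$. In each round, $p$ records the strings fixed so far and is zero elsewhere. The final assignment $b$ then satisfies $b\sim_{I_k}p$ in every round of the sweep and on every level.

For the first bound take $\nu=1$, and always use $v=1$. Set $b_{I,i}=1$ exactly when the signs received by $(I,i)$ have a positive sum. By \eqref{eq:khin}, this pair contributes at least $\alpha_I\sqrt{N_{I,i}/8}$ to $\E\sum_t\ep_t\phi_0(f_b(x_t))$. Now apply \eqref{eq:gain}.

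For the second bound take $\nu=m$, so that exactly one level $k$ is on in each round of the sweep. Use the label $y_t=0$ and a fresh uniform bit $v$. The loss of a hypothesis is $\alpha_k|\xi_k|$. For every member of $\F$, and hence for every proper learner, its conditional mean is at least $\alpha_k/2$. Let $b_{I,i}$ be a least frequent value of $v$ among the rounds of $(I,i)$. By \eqref{eq:khin}, the expected loss of $f_b$ on those rounds is at most $\alpha_I(N_{I,i}/2-\sqrt{N_{I,i}/8})$. Apply \eqref{eq:gain} again.
\end{proof}

\subsection{Bounding the complexity of the signed class}

Fix an arbitrary tree, and write its points as $x_t=(u_t,p_t,(\omega_{t,k},j_{t,k})_k)$. The tree may visit positions in any order, and the assignments $p_t$ need not be consistent with one another. Let
\[
T_I=\#\{t\le T:u_t\in I\}.
\]
For a block $I$ of level $k$, a round $s\in[T]$ and an integer $s'\le T$, define
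\[
G_I^{s,s'}=\sum_{t=s}^{s'}\ep_t\,\omega_{t,k}\,\one[u_t\in I,\ p_t\sim_Ip_s]\ \mathbf e_{j_{t,k}}\ \in\ \R^{[n_I]\times\{0,1\}}.
\]
Here $\mathbf e_j$ is a standard basis vector, and an empty sum is zero.

For an assignment $b$, let $\tau_I(b)$ be the first round $t$ with $p_t\sim_Ib$. Writing $\vec1$ for the all-ones vector, put
\[
Y_I(b)=\big\langle G_I^{\tau_I(b),T},\,h_I(b)-\vec1\,\big\rangle.
\]
If there is no such round, put $Y_I(b)=0$. Then
\begin{equation}\label{eq:decomp}
\sum_t\ep_tf_b(x_t)=\sum_t\ep_t\sum_k\alpha_k\omega_{t,k}+\sum_I\alpha_IY_I(b).
\end{equation}
The first term on the right has mean zero and does not depend on $b$.

\begin{lemma}\label{lem:conc}
Fix $I$, $s$ and numbers $D,Q>0$. Each of the following holds with probability at least $1-T^{-5}$, simultaneously for all $s'$.
\begin{enumerate}[label=(\alph*)]
\item Let $\mathcal W$ be a set of at most $e^D$ vectors with entries in $[-1,1]$, determined by $\ep_{1:s-1}$. Then every $w\in\mathcal W$ has $\langle G_I^{s,s'},w\rangle\le\sqrt{2T_I(D+6\log T)}$.
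\item Every $w$ with $\|w\|_\infty\le1$ and $\|w\|_2\le Q$ has $\langle G_I^{s,s'},w\rangle\le Q\sqrt{T_I}+\sqrt{12T_I\log T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $N\in[T]$. Let $g_t$ be the $t$-th summand of $G_I^{s,T}$ if $t$ is among the first $N$ rounds $t\ge s$ with $u_t\in I$, and let $g_t=0$ otherwise. For predictable $w_t$ with $\|w_t\|_\infty\le1$, the martingale $\sum_t\langle g_t,w_t\rangle$ is a sum of signs with predictable coefficients whose squares add up to at most $N$. By the maximal Azuma--Hoeffding inequality, the probability that it ever exceeds $\sqrt{2Nz}$ is at most $e^{-z}$.

For (a), condition on $\ep_{1:s-1}$, take $z=D+6\log T$, and use a union bound over $w$ and $N$. Then put $N=T_I$. The case $T_I=0$ is trivial.

For (b), let $w_t$ be the iterates of projected online gradient ascent on the given convex set, started at $0$ with step size $Q/\sqrt N$. The standard regret bound \cite{Zin03} gives $\sum_{t\le s'}\langle g_t,w-w_t\rangle\le Q\sqrt N$ for all $w$ in the set and all $s'$. Take $z=6\log T$ and conclude as before.
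\end{proof}

The next lemma is the central step. It says that a gain on $I$ rules out a gain on any $B\succ I$.

\begin{lemma}\label{lem:kill}
There is a universal constant $C$ for which the following holds with probability at least $1-T^{-3}$. For every assignment $b$ and every block $I$, we have $Y_I(b)\le C\sqrt{n_IT_I}$. Moreover, whenever $I\prec B$,
\begin{equation}\label{eq:dich}
Y_B(b)\le C\sqrt{n_0T_B}\qquad\text{or}\qquad Y_I(b)\le C\sqrt{n_BT_I}.
\end{equation}
\end{lemma}

\begin{proof}
We first define a list for each pair $I\prec B$ and each round $s$. Let $s_0\le s$ be the first round with $p_{s_0}\sim_Ip_s$. The \emph{candidates} are the assignments $b\sim_Bp_s$, where we identify two assignments that agree on $\Key(I)$. By Lemma~\ref{lem:blocks} there are at most $2^{19n_B}$ candidates, and a candidate determines both $h_I(b)$ and $h_B(b)$.

The \emph{score} of a candidate is $\langle G_I^{s_0,s-1},h_I(b)\rangle$. The \emph{list} consists of the $L=n_I/n_B$ candidates of highest score, or of all candidates if there are fewer. Ties are broken by a fixed rule. The list is determined by $\ep_{1:s-1}$, and its size is at most $8^m\le T$.

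Now apply Lemma~\ref{lem:conc} for every starting round $s$, as follows:
\begin{enumerate}
\item for each $I$, part (a) with $\mathcal W=\{-\vec1\,\}$;
\item for each $I$, part (a) with all vectors $h_I(b)$, of which there are at most $2^{3n_I}$;
\item for each $I\prec B$, part (a) on block $B$, with the vectors $h_B(b)$ for $b$ in the list;
\item for each $I\prec B$, part (b) on block $I$, with $Q=9\sqrt{n_B}$;
\item for each $I\prec B$, part (a) on block $I$, with the vectors $h_I(b)$ for all candidates $b$.
\end{enumerate}
There are at most $5\cdot4^{m+1}T\le T^2$ applications. So all their conclusions hold with probability at least $1-T^{-3}$. We work on this event and recall that $\log T\le n_0$.

By item 1, the vector $-\vec1$ contributes at most $O(\sqrt{n_0T_I})$ to any $Y_I(b)$. Item 2 then gives the first claim.

Fix $b$ and $I\prec B$. If $\tau_B(b)$ does not exist, then $Y_B(b)=0$ and \eqref{eq:dich} holds. Otherwise let $s=\tau_B(b)$. Then $b$ is a candidate, and $s_0=\tau_I(b)$ by Lemma~\ref{lem:blocks}(a). If $b$ is in the list, item 3 gives the first alternative in \eqref{eq:dich}.

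Suppose $b$ is not in the list. Then the list has exactly $L$ members, each scoring at least as high as $b$. Let $w$ be the average of their vectors $h_I$. All candidates have the same string on $I$, because $I\in\Past(B)$. So $\|w\|_2$ is the norm of the average of their codewords. Lemma~\ref{lem:code} gives $\|w\|_2\le9\sqrt{n_B}$, and clearly $\|w\|_\infty\le1$. By item 4 with starting round $s_0$,
\[
\langle G_I^{s_0,s-1},h_I(b)\rangle\le\langle G_I^{s_0,s-1},w\rangle\lesssim\sqrt{n_BT_I}.
\]
Item 5 gives $\langle G_I^{s,T},h_I(b)\rangle\lesssim\sqrt{n_BT_I}$. Since $p_s\sim_Ip_{s_0}$, we have $G_I^{s_0,T}=G_I^{s_0,s-1}+G_I^{s,T}$. The second alternative follows.
\end{proof}

To sum over blocks we use a standard argument for sparse families. It combines the weak-type bound for the dyadic maximal function with Kolmogorov's inequality.

\begin{lemma}\label{lem:sparse}
Let $\mathcal B$ be a family of blocks such that no point lies in more than $g$ of their shadows. Then $\sum_{I\in\mathcal B}\sqrt{|I|T_I}\le8g\sqrt T$.
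\end{lemma}

\begin{proof}
Let $M(z)$ be the maximum of $\sqrt{T_I/|I|}$ over blocks with $z\in E_I$, and let $M(z)=0$ if there are none. Since $|E_I|=|I|/2$, the sum in question is at most $2g\int_{-1}^1M(z)\,dz$.

Fix $y>0$. The maximal blocks with $T_I>y^2|I|$ are disjoint, so their total length is at most $T/y^2$. The shadow of any sub-block of $I$ lies in $[r(I),r(I)+2|I|)$. Hence $\{M>y\}$ has measure at most $2T/y^2$, and
\[
\int_{-1}^1M(z)\,dz\le\int_0^\infty\min\{2,2T/y^2\}\,dy=4\sqrt T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Work on the event of Lemma~\ref{lem:kill} and fix any $b$. Put $y_I=Y_I(b)/(C\sqrt{n_IT_I})$, with $y_I=0$ if $T_I=0$. Then $y_I\le1$. By \eqref{eq:norm},
\[
\alpha_IY_I(b)=Cy_I\sqrt{|I|T_I}.
\]
Call $I$ \emph{profitable} if $y_I>8^{-k(I)/2}$. On each level, Cauchy--Schwarz gives $\sum_I\sqrt{|I|T_I}\le\sqrt T$. So the unprofitable blocks contribute at most $C\sqrt T\sum_{k\ge1}8^{-k/2}\le C\sqrt T$ in total.

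For $g\ge1$, let $\mathcal B_g$ be the set of profitable blocks with $8^{-g/2}<y_I\le8^{-(g-1)/2}$. Suppose distinct blocks $I,B\in\mathcal B_g$ have intersecting shadows. Shadows are dyadic intervals, and are disjoint within a level. So we may assume $I\prec B$. As $B$ is profitable, the first alternative in \eqref{eq:dich} fails. The second gives $y_I\le8^{-(k(I)-k(B))/2}$, and therefore $k(I)-k(B)<g$.

It follows that no point lies in more than $g$ shadows of $\mathcal B_g$. By Lemma~\ref{lem:sparse},
\[
\sum_I\alpha_IY_I(b)\le C\sqrt T+C\sum_{g\ge1}8^{-(g-1)/2}\cdot8g\sqrt T\lesssim\sqrt T.
\]
This holds for all $b$ at once. Off the event, the left side is at most $T$. By \eqref{eq:decomp} we conclude that $\Rad_T(\F)\lesssim\sqrt T$.

Finally, subadditivity gives $\Rad_T(\phi_\star\circ\F)\ge\frac1{16}\Rad_T(\phi_0\circ\F)-\frac34\Rad_T(\F)$. Since $m\asymp\log T$, both lower bounds follow from Lemma~\ref{lem:sweep}.
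\end{proof}

\section{Upper bounds for contraction}\label{sec:upper}

In this section $\F$ is an arbitrary class. We may assume $\Delta>0$.

\begin{theorem}\label{thm:integral}
For every $1$-Lipschitz $\phi$,
\[
\Rad_T(\phi\circ\F)\lesssim\inf_{\alpha>0}\Big\{\alpha T+\sqrt T\int_\alpha^\infty\sqrt{\sfat_\delta(\F)}\,d\delta\Big\}\lesssim S_T(\F)\log T\lesssim R\log T.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $\phi$ be $1$-Lipschitz. If $\phi'$ is $\beta$-Lipschitz, then $\Rad_T(\phi\circ\F)\lesssim(1+\beta\Delta)R$. If $\phi$ is convex, then $\Rad_T(\phi\circ\F)\lesssim R\sqrt{\log T\log\log T}$.
\end{theorem}

\subsection{Defining the experts}

An \emph{expert} $u$ maps each history $x_{1:t}$ to a real number $u_t$. The next lemma subsamples the mistakes of a Standard Optimal Algorithm, following the fractional covers of \cite{ABD21,BDR21}.

\begin{lemma}\label{lem:experts}
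Let $d=\sfat_\delta(\F)<\infty$ and $\gamma\in(0,1]$. There is a random finite set $U$ of experts, with $\E\log|U|\le d\log(12/\gamma)$, that has the following property. For all fixed $f\in\F$ and $x_{1:T}$, one can select $u\in U$ so that
\[
\E\,\#\{t:|u_t-f(x_t)|\ge\delta\}\le\gamma T.
\]
\end{lemma}

\begin{proof}
Let $V\subset\F$ be nonempty and let $x\in\X$. Let $s^*$ be the supremum of all $s$ for which $\{g\in V:g(x)\ge s\}$ has the same dimension $\sfat_\delta$ as $V$. Define the prediction $\hat y=s^*-\delta/2$ and the subclasses
\[
V^+=\{g\in V:g(x)\ge\hat y+\delta\},\qquad V^-=\{g\in V:g(x)\le\hat y-\delta\}.
\]
Both have smaller dimension than $V$. For $V^+$ this follows from the definition of $s^*$. For $V^-$, note that $\{g\in V:g(x)\ge\hat y\}$ has full dimension. If $V^-$ did too, then $V$ would shatter a deeper tree rooted at $x$. In particular, when $d=0$ this prediction is always within $\delta$ of $f(x)$, and one expert suffices.

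Assume $d\ge1$. Mark each round independently with probability $q=\min\{1,d/(\gamma T)\}$, and let $M$ be the number of marks. An expert in $U$ is specified by a string of signs for each marked round, of total length at most $d$. It starts with $V=\F$. In a marked round it replaces $V$ by $V^+$ or $V^-$ once for each sign in its string. In every round it then outputs the prediction of $V$, or $0$ if $V$ is empty.

Give a specification of total length $i$ the weight $(\gamma/4)^i$. The weights add up to at most $(1-\gamma/2)^{-M}\le e^{\gamma M}$. Hence $|U|\le(4/\gamma)^de^{\gamma M}$. Since $\E M\le d/\gamma$, the bound on $\E\log|U|$ follows.

Given $f$, select the expert that, in each marked round, passes to the subclass containing $f$ until its error is less than $\delta$. It does so at most $d$ times in all. Call a round \emph{bad} if the error at its start is at least $\delta$. This is determined by the earlier marks, and at most $d$ bad rounds are marked. So the expected number of bad rounds is at most $d/q$. The output has error at least $\delta$ only in unmarked bad rounds. There are none if $q=1$, and otherwise $d/q=\gamma T$.
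\end{proof}

Put $\delta_k=2^{1-k}\Delta$ and $d_k=\sfat_{\delta_k}(\F)$. We combine the scales by letting coarse predictions clip fine ones. This is a variant of the hierarchical aggregation of \cite{DG22}.

\begin{lemma}\label{lem:chain}
Let $k\ge0$, $d_k<\infty$ and $\gamma\in(0,1]$. There is a random finite set $V_k$ of experts with
\[
\E\log|V_k|\lesssim H_k:=\log(2/\gamma)\sum_{j=1}^k(k-j+1)d_j
\]
and the following property. For all fixed $f\in\F$ and $x_{1:T}$, one can select $v^k\in V_k$ whose errors $e^k_t=|v^k_t-f(x_t)|$ satisfy
\begin{equation}\label{eq:tail}
\E\sum_t(e^k_t/\delta_k)^4\,\one[e^k_t>\delta_k]\lesssim\gamma T.
\end{equation}
The set $V_0$ consists of one fixed expert.
\end{lemma}

\begin{proof}
For $j\in[k]$, take $u^j\in U_j$ from Lemma~\ref{lem:experts}, with scale $\delta_j$ and error rate $\gamma32^{j-k}$. Fix $f_0\in\F$ and put $w^0_t=f_0(x_t)$. Let $w^j_t$ be the point of $[w^{j-1}_t-\delta_{j-1},w^{j-1}_t+\delta_{j-1}]$ nearest to $u^j_t$, and put $v^k=w^k$. Let $V_k$ contain the results of this operation for all choices from $U_1\times\dots\times U_k$. The size bound follows.

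Call $u^j$ accurate at $t$ if its error there is less than $\delta_j$. If $u^1,\dots,u^j$ are all accurate at $t$, then induction gives $|w^j_t-f(x_t)|\le\delta_j$. If $j$ is the first inaccurate index, then
\[
e^k_t\le\delta_{j-1}+\sum_{i\ge j}\delta_{i-1}=6\delta_j.
\]
So the left side of \eqref{eq:tail} is at most $\sum_{j\le k}6^4\,16^{k-j}\cdot\gamma32^{j-k}T\lesssim\gamma T$.
\end{proof}

\subsection{A localized maximal inequality}

Fix a tree $(x_t)$. An \emph{affine process} $A$ is a sequence of maps $A_t(z)=c_t+\theta_tz$ with predictable coefficients. In the next lemma, the entropy is multiplied by the size of the selected process at the selected hypothesis. Its size on the rest of $\F$ may be much larger.

\begin{lemma}\label{lem:local}
Let $\mathcal A$ be a finite family of affine processes with $|\theta_t|\le L$, drawn at random independently of $\ep$. Let $A\in\mathcal A$ and $f\in\F$ depend arbitrarily on all the randomness. Suppose
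\[
\E\log|\mathcal A|\le H,\qquad\E\sum_tA_t(f(x_t))^2\le P^2,\qquad\E\sum_t\theta_t^2\le Q^2.
\]
Then
\[
\E\sum_t\ep_tA_t(f(x_t))\lesssim P\sqrt H+\rho Q+L\rho\sqrt H.
\]
\end{lemma}

\begin{proof}
By taking limits we may assume $H,P,Q>0$. Put
\[
\eta=\frac{\sqrt H}{P+4L\rho},\qquad\lambda=\frac{\rho}{Q+4L\sqrt H},
\]
so that $16\lambda\eta L^2\le1$.

For each fixed $A\in\mathcal A$, run the rule of Lemma~\ref{lem:linear} on the concave rewards
\[
\psi_t(z)=\ep_tA_t(z)-\eta A_t(z)^2,
\]
using $g_t=\psi_t'(\hat y_t)$. The numbers $a_t=A_t(\hat y_t)$ are predictable, and $g_t=\theta_t(\ep_t-2\eta a_t)$. Hence
\[
\lambda g_t^2\le2\lambda\theta_t^2+8\lambda\eta^2L^2a_t^2\le2\lambda\theta_t^2+\tfrac\eta2a_t^2.
\]
Put $Z_A=\sum_t(\ep_ta_t-\frac\eta2a_t^2)$. By concavity and Lemma~\ref{lem:linear}, every $f\in\F$ and every $\ep$ satisfy
\[
\sum_t\ep_tA_t(f(x_t))\le\eta\sum_tA_t(f(x_t))^2+2\lambda\sum_t\theta_t^2+\frac{24\rho^2}\lambda+Z_A.
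\]
Since $\cosh z\le e^{z^2/2}$, we have $\E_\ep e^{\eta Z_A}\le1$. Thus $\E_\ep\max_AZ_A\le\eta^{-1}\log|\mathcal A|$. Taking expectations gives the bound $\eta P^2+2\lambda Q^2+24\rho^2/\lambda+H/\eta$. Substitute $\eta$ and $\lambda$.
\end{proof}

\subsection{Proofs of the upper bounds}

Fix a tree, and let $f\in\F$ be any function of $\ep$. Write $z_t=f(x_t)$. It suffices to bound $\E\sum_t\ep_t\phi(z_t)$.

Draw the sets $V_k$ independently of $\ep$, and apply Lemma~\ref{lem:chain} conditionally on $\ep$. Along the tree, each fixed expert is a predictable sequence. By \eqref{eq:tail},
\begin{equation}\label{eq:mom}
\E\sum_t(e^k_t)^p\lesssim\delta_k^pT\qquad(p=1,2,4).
\end{equation}
In each proof we choose an integer $K\ge0$ and, for each $k\le K$, an affine map $A^k_t$ that depends only on $k$ and $v^k_t$. With $D^k=A^k-A^{k-1}$,
\begin{equation}\label{eq:tele}
\phi(z_t)=A^0_t(z_t)+\sum_{k=1}^KD^k_t(z_t)+\big(\phi(z_t)-A^K_t(z_t)\big).
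\end{equation}
The process $D^k$ belongs to a family indexed by $V_k\times V_{k-1}$. So Lemma~\ref{lem:local} applies to it with $H\lesssim H_k$. It applies to $A^0$ with $H=0$.

\begin{proof}[Proof of Theorem~\ref{thm:integral}]
Fix $\alpha>0$ for which the integral is finite. Let $K\ge0$ be least with $\delta_K\le4\alpha$. Take $\gamma=1$ and the constant maps $A^k_t=\phi(v^k_t)$.

The first term of \eqref{eq:tele} contributes $0$, and the last contributes $O(\alpha T)$. For $D^k$ we can take $P\lesssim\delta_k\sqrt T$ and $Q=L=0$. So, up to a constant, these terms contribute at most $\sqrt T$ times
\[
\sum_{k=1}^K\delta_k\sum_{j=1}^k\sqrt{(k-j+1)d_j}\lesssim\sum_{j=1}^K\delta_j\sqrt{d_j}\le2\int_\alpha^\infty\sqrt{\sfat_\delta(\F)}\,d\delta.
\]
The last step compares the $j$-th term with the integral over $[\delta_j/2,\delta_j]$. This proves the first inequality.

For the second, write $S=S_T(\F)$ and take $\alpha=2S/T$. For $\delta\ge\alpha$ we have $\sqrt{T\sfat_\delta(\F)}\le S/\delta$. The dimension vanishes for $\delta>S/\sqrt T$. So the expression in braces is $O(S\log T)$. The third inequality is Lemma~\ref{lem:sfat}.
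\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $K\ge0$ be least with $\delta_K\le8R/T$. For $k\in[K]$ we have $\delta_k>4R/T$. So Lemma~\ref{lem:sfat} gives
\begin{equation}\label{eq:H}
K\lesssim\log T,\qquad H_k\lesssim\log(2/\gamma)\frac{\rho^2}{\delta_k^2},\qquad\sum_{k=1}^K\frac{\rho^2}{\delta_k}\lesssim R.
\end{equation}
All maps $A^k_t$ below have slopes in $[-1,1]$. By Lemma~\ref{lem:local}, the first term of \eqref{eq:tele} therefore contributes $O(R)$. For $D^k$ we can take $L=2$.

\emph{Smooth functions.} Take $\gamma=1$, and let $A^k_t$ be the tangent to $\phi$ at $v^k_t$. The last term of \eqref{eq:tele} is at most $2e^K_t$ in absolute value, so it contributes $O(R)$.

We have $|A^k_t(z_t)-\phi(z_t)|\le\beta(e^k_t)^2/2$. The slope of $D^k_t$ is at most $\beta(e^k_t+e^{k-1}_t)$ in absolute value. By \eqref{eq:mom} we can take $P\lesssim\beta\delta_k^2\sqrt T$ and $Q\lesssim\beta\delta_k\sqrt T$. Thus $D^k$ contributes $O(\beta\delta_kR+\rho^2/\delta_k)$. By \eqref{eq:H}, the sum over $k$ is $O((1+\beta\Delta)R)$.

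\emph{The absolute value.} Take $\gamma=1/(K+1)$ and
\[
A^k_t(z)=\theta^k_tz,\qquad\theta^k_t=\sgn(v^k_t)\,\one[|v^k_t|>2\delta_k].
\]
The last term of \eqref{eq:tele} is at most $2\delta_K+2e^K_t$ in absolute value, so it contributes $O(R)$.

Fix $k\in[K]$ and put $\zeta_t=\max\{e^k_t/\delta_k,\,e^{k-1}_t/\delta_{k-1}\}$. Suppose $\theta^k_t\ne\theta^{k-1}_t$. Then $|z_t|\le(4+2\zeta_t)\delta_k$, since otherwise both slopes equal $\sgn(z_t)$. If also $\zeta_t\le1$, then $|z_t|>\delta_k$, since otherwise both slopes vanish. Define
\[
N_k=\E\,\#\{t:\delta_k<|z_t|\le6\delta_k\},
\]
and note that $\sum_kN_k\le3T$. Using \eqref{eq:tail} for the rounds with $\zeta_t>1$, we can take
\[
Q^2\lesssim N_k+\gamma T,\qquad P^2\lesssim\delta_k^2(N_k+\gamma T).
\]
By Lemma~\ref{lem:local}, \eqref{eq:H} and Cauchy--Schwarz, the terms $D^k$ contribute at most a constant times
\[
\sqrt{\log(2K+2)}\sum_{k=1}^K\Big(\rho\sqrt{N_k+\gamma T}+\frac{\rho^2}{\delta_k}\Big)\lesssim R\sqrt{(K+1)\log(2K+2)}.
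\]
This proves the bound for $\phi(z)=|z|$.

\emph{Convex functions.} On a bounded interval, a convex $1$-Lipschitz function is the uniform limit of its piecewise linear interpolants. These have the form $c+\theta z+\sum_iw_i|z-s_i|$, with $|\theta|\le1$, $w_i\ge0$ and $\sum_iw_i\le1$. Apply subadditivity, and then the previous case to each class $\F-s_i$.
\end{proof}

\section{Consequences for minimax regret}\label{sec:apps}

\subsection{The accuracy of geometric complexity measures}

\begin{theorem}\label{thm:barrier}
Let $T$ be sufficiently large, and let $\Gamma$ be a nonnegative function on finite $[-1,1]$-valued classes. Suppose that every such class satisfies
\[
\Gamma(\phi_\star\circ\F)\le C_\Gamma\,\Gamma(\F)\qquad\text{and}\qquad\Gamma(\F)\le\Reg_T(\F)\le A\,\Gamma(\F).
\]
Then $AC_\Gamma\gtrsim\log T$. Conversely, $\Gamma=S_T/4$ has these properties on all $[-1,1]$-valued classes, with $C_\Gamma=1$ and $A\lesssim\log T$.
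\end{theorem}

\begin{proof}
For the class of Theorem~\ref{thm:lower}, Corollary~\ref{cor:regret} gives
\[
\sqrt T\log T\lesssim\Reg_T(\phi_\star\circ\F)\le AC_\Gamma\,\Gamma(\F)\le AC_\Gamma\Reg_T(\F)\lesssim AC_\Gamma\sqrt T.
\]
For the converse, suppose $\phi_\star\circ\F$ shatters a tree at scale $\delta$ with thresholds $s_t$. Since $\phi_\star$ is an increasing $1$-Lipschitz bijection, $\F$ shatters the same tree at the same scale, with thresholds $\phi_\star^{-1}(s_t)$. So $S_T(\phi_\star\circ\F)\le S_T(\F)$. The remaining claims follow from Lemma~\ref{lem:sfat}, Corollary~\ref{cor:regret} and Theorem~\ref{thm:integral}.
\end{proof}

The same change of thresholds applies to trees with variable gaps, as in \cite{AHK23}. Likewise, applying $\phi_\star$ to a sequential cover of $\F$ gives a cover of $\phi_\star\circ\F$ at the same radius, in every $\ell_p$ norm. Pushing a measure on trees forward by $\phi_\star$ does the same for fractional covers and majorizing measures. So any upper bound on regret that is monotone in these quantities is at least of order $\sqrt T\log T$ on the class of Theorem~\ref{thm:lower}, whose regret is $O(\sqrt T)$.

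Trees do characterize regret if worst-case gaps are replaced by average gaps. The following is a finite-horizon form of the duality between martingale type and cotype \cite{Pis75}. Label each leaf $\ep$ of a depth-$T$ tree by some $f_\ep\in\F$, and put $a_t=\E[\ep_tf_\ep(x_t)\mid\ep_{1:t-1}]$. Let $W_T(\F)$ be the supremum of $\E\sum_ta_t^2$ over labeled trees.

\begin{corollary}\label{cor:avg}
Every $\F\subset[-1,1]^\X$ has $\Reg_T(\F)\asymp\sqrt{T\,W_T(\F)}$.
\end{corollary}

\begin{proof}
By Cauchy--Schwarz, $R=\sup\E\sum_ta_t\le\sqrt{TW_T(\F)}$. In the other direction, apply Lemma~\ref{lem:linear} with $g_t=\ep_ta_t$ and $\lambda=1/2$, and take expectations. This gives $\E\sum_ta_t^2\le96\rho^2$. Now use Corollary~\ref{cor:regret}.
\end{proof}

\subsection{The price of properness}

\begin{theorem}\label{thm:proper}
Every $\F\subset[-1,1]^\X$ satisfies
\[
\Regp_T(\F)\lesssim\sqrt{\log T\log\log T}\cdot\Reg_T(\F).
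\]
For every sufficiently large $T$, some finite class has $\Reg_T(\F)\lesssim\sqrt T$ and $\Regp_T(\F)\gtrsim\sqrt{T\log T}$.
\end{theorem}

\begin{proof}
The class $\{(x,y)\mapsto f(x)-y:f\in\F\}$ has sequential Rademacher complexity $R$, and its absolute value is $\F_{\rm abs}$. So the upper bound follows from Theorem~\ref{thm:upper} and Corollary~\ref{cor:regret}. The second claim follows from Theorem~\ref{thm:lower} and the same corollary.
\end{proof}

\appendix
\section{Miscellaneous lemmas}\label{sec:misc}

\begin{proof}[Proof of Lemma~\ref{lem:sfat}]
Let $d=\min\{T,\sfat_\delta(\F)\}\ge1$ and $N=\lfloor T/d\rfloor\ge T/(2d)$. Walk down a shattered tree of depth $d$. Present each node $N$ times, and then move according to the sign of the sum received, breaking ties arbitrarily. Use the hypothesis belonging to the leaf reached. The thresholds contribute zero in expectation, so \eqref{eq:khin} gives
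\[
R\ge\tfrac\delta2\,d\sqrt{N/2}\ge\tfrac\delta4\sqrt{dT}.
\]
Thus $S_T(\F)\le4R$. Every $\delta<\Delta$ has $\sfat_\delta(\F)\ge1$, so $\Delta\le4\rho$. If $\delta>4R/T$, then $d<T$, and the last claim follows.
\end{proof}

The next proof uses a conditional value function, as in Pisier's renorming \cite{Pis75} and the relaxations of \cite{RSS12}.

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
If $R=0$, then $\F$ has one member and the claim is trivial. Otherwise put $a=4R/(\lambda T)$ and $c=aR/T$. Consider finite binary trees of any shape, with internal nodes labeled by $\X$ and leaves labeled by $\F$. Follow the signs $\ep$ to a leaf, and call its depth $\tau$ and its label $f_\ep$. For bounded $G:\F\to\R$, define
\[
\Phi(G)=\sup_{\text{trees}}\E\Big[G(f_\ep)+a\sum_{t\le\tau}\ep_tf_\ep(x_t)-c\tau\Big].
\]
This function is convex, and $\Phi(G)\ge\sup G$.

Cut a tree into segments of $T$ rounds. Given the past, the supremum over $\F$ of the signed sum in any segment that is entered has mean at most $R$. At most $1+\tau/T$ segments are entered. Hence $\Phi(G)\le\sup G+aR$.

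Write $e_x(f)=f(x)$. Joining two trees under a root labeled $x$ shows that
\[
\Phi(G+ae_x)+\Phi(G-ae_x)\le2\Phi(G)+2c.
\]
Summing these second differences gives the same inequality with step $na$ and error $2cn^2$, for every integer $n\ge0$. The function $g\mapsto\Phi(G+ge_x)+\Phi(G-ge_x)$ is even and convex, hence nondecreasing in $|g|$. So for every real $g$,
\begin{equation}\label{eq:smooth}
\Phi(G+ge_x)+\Phi(G-ge_x)\le2\Phi(G)+2c\lceil|g|/a\rceil^2\le2\Phi(G)+4c+\lambda g^2.
\end{equation}

In round $t$, put $G=\sum_{s<t}g_se_{x_s}$ and choose a tree whose value is within $c$ of $\Phi(G)$. Let $\mu_t$ be the law of its leaf label. The same tree shows that $\Phi(G-g_te_{x_t})\ge\Phi(G)-c-g_t\hat y_t$. By \eqref{eq:smooth},
\[
\Phi(G+g_te_{x_t})\le\Phi(G)+g_t\hat y_t+5c+\lambda g_t^2.
\]
Sum over $t$, and use $\Phi(0)+5cT\le6aR=24\rho^2/\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
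For the lower bound, follow a tree with labels $y_t=\ep_t$, and use $|z-\ep_t|=1-\ep_tz$ for $z\in[-1,1]$.

When $|g_t|\le1$, optimizing $\lambda$ in Lemma~\ref{lem:linear} gives the bound $2\sqrt{24}\,R\le10R$. For the improper learner, predict $\hat y_t$ and take $g_t=\sgn(y_t-\hat y_t)$. Then $|\hat y_t-y_t|-|f(x_t)-y_t|\le g_t(f(x_t)-\hat y_t)$. For the proper learner, apply the lemma to $\F_{\rm abs}$ with $g_t=-1$, and draw $f_t$ according to $\mu_t$.
\end{proof}

\end{document}
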